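# Safe MPC Alignment Is Fast Only for a Single Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe MPC alignment learns $r$ constraint weights from $O_r(\log(1/\rho))$ directional corrections, where $\rho$ is the user's tolerance. It models the user by one logarithmic barrier on one trajectory-level constraint. This article asks which other models admit that rate, and shows that there are essentially none. Among all smooth barrier-type rules for trading cost against safety margins, a robot that plans with a parameter estimate can guarantee a logarithmic rate if and only if the rule is a single logarithmic barrier, up to increasing changes of scale. Every other rule can force $\Omega(\rho^{-r/4})$ corrections. If the constraint is imposed at each step of a horizon longer than $r$, the optimal worst-case number is exactly $\Theta(\rho^{-r/2})$, even with logarithmic barriers. Under a standard pseudorandomness assumption, stage-wise constraints are also hard for polynomial-time robots of any design.

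**Index Terms:** Learning from human feedback, constraint inference, model predictive control, barrier functions, lower bounds.

## I. Introduction

A robot that learns a safety constraint from a person must do so with few interventions. Xie, Zhang, Ren, Wang, Pappas and Jin [1] showed that this is possible in model predictive control (MPC). Their user pushes the robot in a descent direction of
$$B(\xi,\theta)=J(\xi)-\gamma\ln(-g_\theta(\xi)),\tag{1}$$
where $J$ is a known cost and $g_\theta$ is affine in the unknown weights $\theta$. Each push cuts the hypothesis space by a hyperplane through the current estimate, so a central estimate gives exponential convergence.

Two choices in (1) look like conveniences. First, the barrier is a logarithm, although other barriers approximate the same constrained problem. Second, there is only one barrier term. MPC normally enforces a constraint at every predicted step, whereas the experiments in [1] constrain one selected step or a weighted sum over steps.

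This raises two questions. Q1: for which barriers, and for how many barrier terms, does exponential convergence survive? Q2: where it fails, what is the best possible rate? The answers are as follows.

(I) We classify all smooth barrier-type penalties. For robots that plan with a parameter estimate, exponential convergence can be guaranteed only for (1) and its increasing rescalings. In every other case the required number of corrections is a power of $1/\rho$ whose exponent grows linearly in $r$.

(II) We give an algorithm that needs $O(\rho^{-r/2})$ corrections for every penalty. For stage-wise constraints over more than $r$ steps, it is optimal up to a constant factor.

(III) We show, conditionally, that abandoning point estimates does not give an efficient remedy for stage-wise constraints.

Section II reviews related work and Section III sets up the problem. Section IV explains the geometry, Section V states the results, and Section VI discusses their scope. Proofs are in the Appendix.

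## II. Related Work

### A. Learning from Directional Corrections

Jin et al. [2] introduced cutting-plane learning of a cost from directional corrections, and [1] carried it over to constraints. Online inverse optimization studies a related cutting-plane game [3], [4]. In all these works, feedback is a linear inequality in the unknown parameter. We determine when a safety penalty has this property and what is lost without it. The positive half of our classification is the argument of [1].

### B. Barrier Formulations of Safe MPC

Logarithmic and inverse barriers are both classical [5]. Barrier MPC [6] and safe Pontryagin differentiable programming [7] attach a barrier to the constraints of each stage. For planning, these are alternative ways of enforcing constraints. We show that they differ sharply as models of a person giving corrections.

### C. Lower Bounds in Online Learning

A learner that must predict with a single hypothesis can be much slower than one that takes a vote [8], [9]. Hanneke, Livni and Moran [10] bound this effect for abstract classes by combinatorial dimensions. Our adversary follows Angluin's approximate-fingerprint principle [9]: answer each hypothesis with feedback that eliminates few candidates. What is new is a construction that works for every non-logarithmic penalty, and a matching upper bound for long horizons. Our conditional result uses the assumptions and reduction template of Daniely and Vardi [11].

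## III. Preliminary and Problem Formulation

### A. Safe MPC with a General Penalty

Given a state, an input sequence $u$ in an open set determines a trajectory $\xi$, a cost $J(\xi)$, and $q$ safety margins
$$s_t(\xi,\theta)=-\phi_{t,0}(\xi)-\theta^\top\phi_t(\xi),\qquad t=1,\dots,q.$$
These are $C^1$ in $u$. The hypothesis space is $\Theta_0=[-1,1]^r$.

**Definition 1 (Penalty rule).** A *penalty rule* is a $C^3$ function $F:\mathbb R\times(0,\infty)^q\to\mathbb R$ with $\partial_JF>0$ and $\partial_{s_t}F<0$ that tends to $+\infty$ at every boundary point of its domain. It is

- *additive* if $F=J+\sum_t b(s_t)$ for a function $b$, called the barrier;
- *logarithmic* if $q=1$ and $F=\Phi(\Psi(J)-\ln s)$ for $C^1$ functions $\Phi,\Psi$ with positive derivatives.

A logarithmic rule satisfies $-\partial_JF/\partial_sF=\Psi'(J)s$. Hence an additive rule is logarithmic exactly when $q=1$ and $b(s)=-\gamma\ln s+\text{const}$. A constraint imposed at each of $q$ predicted steps gives an additive rule with $q$ terms.

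Put $B(\xi,\theta)=F(J(\xi),s_1(\xi,\theta),\dots,s_q(\xi,\theta))$. At every state, the policy $\pi_\theta$ is assumed to return a plan $\xi_\theta$ with positive margins and $\nabla_uB(\xi_\theta,\theta)=0$. The robot knows $F$, the dynamics, the cost and the features.

### B. Human Directional Correction

A correction of a plan $\xi$ is a unit vector $\mathbf a$ supported on the first input. Its *slope function* is
$$f(\theta)=\langle\mathbf a,-\nabla_uB(\xi,\theta)\rangle,\tag{2}$$
defined wherever all margins of $\xi$ are positive. If $\xi=\xi_{\hat\theta}$, then $f(\hat\theta)=0$.

The user's intent is a closed ball $\bar\Theta_H\subset\Theta_0$ with unknown center $\theta_H$ and radius $\rho$. A correction is *admissible* if $f$ is defined on $\bar\Theta_H$ and
$$f\ge\rho\quad\text{on }\bar\Theta_H.\tag{3}$$
At each step the user stays silent or gives an admissible correction.

The hypothesis in [1] is $f\ge0$ on $\bar\Theta_H$. Condition (3) asks more of the user, so our lower bounds hold under that hypothesis too. Upper bounds need some strictness, since a correction with $f\equiv0$ can be repeated forever.

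### C. Problem of Correction Complexity

An *estimate-based method* chooses $\theta_i\in\Theta_0$ from all past data, observes the next state, and plans with $\pi_{\theta_i}$. It may randomize and use unlimited computation. The algorithm of [1] has this form. As in the guarantee of [1], the states are arbitrary, so they may depend on the current estimate.

For a given problem, let $N(\rho)$ be the infimum, over estimate-based methods, of the worst-case expected number of corrections. An estimate in $\bar\Theta_H$ cannot be corrected. A lower bound on $N(\rho)$ therefore also bounds the time needed to reach $\bar\Theta_H$.

**Definition 2 (Regular problem).** A problem is *regular* if there is $L\ge1$ with the following property. For every state, every $\hat\theta\in\Theta_0$ and every $\mathbf a$, the slope function of $\xi_{\hat\theta}$ is defined within distance $1/L$ of $\hat\theta$, and
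$$\|\nabla f(\hat\theta)\|\le L,\qquad f(\hat\theta+\Delta)\le\nabla f(\hat\theta)^\top\Delta+L\|\Delta\|^2\quad(\|\Delta\|\le1/L).\tag{4}$$

This holds when, over all plans, the cost, the features and their input gradients are bounded, and the margins are bounded away from zero.

Asymptotic statements refer to $\rho\to0$. Their constants may depend on $r$, $F$ and $L$.

## IV. Overview of Flat and Curved Cuts

### A. The Logarithm Gives Flat Cuts

**Lemma 1.** *For a logarithmic rule, every slope function is a positive function times an affine function of $\theta$.*

*Proof.* See Appendix A.

The underlying reason is that minimizing (1) amounts to maximizing $-e^{-J/\gamma}g_\theta$, which is affine in $\theta$.

### B. Every Other Rule Gives Curved Cuts

All lower bounds use the following *test problem*. Fix $J_0\in\mathbb R$ and a finite family $\Sigma$ of affine maps $\sigma:\mathbb R^r\to\mathbb R^q$ whose components are positive on $\Theta_0$. A state consists of a map $\sigma\in\Sigma$, a number $\ell_0$, and affine functions $\ell_1,\dots,\ell_q$. The coefficients of $\ell_0,\dots,\ell_q$ lie in $[-\epsilon,\epsilon]$. The input is a scalar $u\in(-1,1)$, and
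$$J=J_0+u^2-\ell_0u,\qquad s_t=\sigma_t(\theta)+u\,\ell_t(\theta).\tag{5}$$
With $\mu_t=-\partial_{s_t}F/\partial_JF>0$,
$$-\partial_uB=\partial_JF\cdot\Big[\ell_0-2u+\sum\nolimits_t\mu_t\ell_t(\theta)\Big].\tag{6}$$

Take $\epsilon$ small. For $\theta$ in a neighborhood of $\Theta_0$, the arguments of $F$ then stay in a compact part of its domain, so the problem is regular. The bracket in (6) has $u$-derivative $-2+O(\epsilon)$ and equals $\mp2+O(\epsilon)$ at $u=\pm1$. Thus $\partial_uB$ has exactly one zero, where it changes sign, and the plan is the unique global minimizer.

Problem (5) arises from one time-invariant constraint imposed at each of $q$ steps. Let the state hold $\ell_0$ and affine functions $y_0,\dots,y_q,\ell_1,\dots,\ell_q$. The dynamics set $y_{t-1}\leftarrow y_t+u\ell_t$ for $1\le t\le q$, set $y_q\leftarrow1$, and reset $\ell_0,\dots,\ell_q$ to zero. The running cost is $u^2-\ell_0u$, the final cost is $J_0$, and the constraint is $y_0(\theta)>0$. Starting from $y_t=\sigma_t$, the margin at step $t$ is as in (5). Later inputs only add their squares to the cost, so they vanish in every plan.

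Set $\nu=q-1$ for an additive rule with $q\ge2$, and $\nu=1$ for any other non-logarithmic rule.

**Lemma 2.** *Let $F$ be non-logarithmic. There are a test problem, constants $\kappa,W_0>0$, and $\chi\in C^2[-1,1]$ with $\chi''\ge2\kappa$ and $|\chi|,|\chi'|\le1/(2r)$, such that the following holds. Let*
$$p(\theta)=\ell(\theta)\pm\sum\nolimits_{j\in I}\chi(\theta[j]),\qquad|I|\le\nu,\tag{7}$$
*where $\ell$ is affine with coefficients in $[-2r,2r]$. Then at some state, the correction $+1$ of the input $u=0$ has slope function $Wp$, where $W(\theta)\ge W_0$ on $\Theta_0$.*

*Proof.* See Appendix B.

If $p(\hat\theta)=0$, then $u=0$ is the plan of $\pi_{\hat\theta}$ at that state. So every function (7) that vanishes at the current estimate can occur as the next cut.

### C. Geometric Interpretation

Take the inverse barrier $B=J+1/s$ and $r=2$. The slope at $u=0$ has the sign of $\ell_0\sigma(\theta)^2+\ell_1(\theta)$, so cuts are lines or parabolas. Place the candidate intents along one parabola.

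If the estimate is off this curve, a vertical translate of the parabola passes through the estimate and has every candidate on one side. The robot is corrected and eliminates no candidate. If the estimate is on the curve, the tangent line eliminates only the candidates within about $\sqrt\rho$ of it.

A single cut may bend in only one direction. However, different states can confine different pairs of coordinates to parabolas. The estimate is then confined to a product of about $r/2$ curves, all of whose points are extreme.

**Lemma 3.** *On the problem of Lemma 2, $N(\rho)=\Omega(\rho^{-n/2})$, where $n=r-\lfloor r/(\nu+1)\rfloor$.*

*Proof.* See Appendix C.

## V. Algorithm and Main Results

### A. Result 1: Only the Logarithm Converges Exponentially

**Theorem 1 (Dichotomy).** *Let $F$ be a penalty rule and $r\ge1$.*

*(a) If $F$ is logarithmic, then $N(\rho)\le2.2\,r\ln(\sqrt r/\rho)$ on every problem.*

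*(b) Otherwise there is a regular problem with scalar input, independent of $\rho$, on which*
$$N(\rho)=\Omega\big(\rho^{-\lceil r/2\rceil/2}\big).$$

*Proof.* See Appendix D.

Part (b) covers the inverse barrier, two logarithmic terms, and arbitrarily small non-logarithmic perturbations of (1). The difficulty is not limited to final accuracy. In the proof, two intents at distance at least $1/3$ remain consistent with all feedback after this order of corrections.

### B. Result 2: The Optimal Rate for Stage-Wise Constraints

On a cell of diameter about $\sqrt\rho$, a cut is flat to within the user's tolerance. Running a separate cutting-plane search in each cell gives $O(\rho^{-r/2}\log(1/\rho))$ corrections. The following algorithm removes the logarithm by letting a correction in one cell eliminate other cells.

> **Algorithm 1: Alignment by Sweeping Cells**
>
> **Initialize:** Set $\tau=\sqrt{\rho/(2L)}$. Divide $\Theta_0$ into congruent closed cubes $Q$ with diameter in $[\tau/2,\tau]$, and set $P_Q=Q$. A cell is *live* if the sets $E_i$ recorded so far do not cover it. Sweep repeatedly through the cells, and perform three steps for each cell that is live at its turn.
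>
> **Step 1:** Let $\theta_i$ be the centroid of $P_Q$.
>
> **Step 2:** Run $\pi_{\theta_i}$ until a correction arrives. Let $v_i$ be the gradient of its slope function at $\theta_i$.
>
> **Step 3:** Replace $P_Q$ by $P_Q\cap\{\theta:v_i^\top(\theta-\theta_i)\ge0\}$, and record
> $$E_i=\{\theta_i+\Delta:\ \|\Delta\|\le1/L,\ v_i^\top\Delta+L\|\Delta\|^2<\rho\}.$$

**Theorem 2 (Optimal rate).**

*(a) For every penalty rule and every regular problem, Algorithm 1 receives $O(\rho^{-r/2})$ corrections.*

*(b) For every barrier $b$ and every $q\ge2$, some regular problem with a stage-wise constraint over $q$ steps has $N(\rho)=\Omega(\rho^{-(r-\lfloor r/q\rfloor)/2})$. If $q>r$, this problem has*
$$N(\rho)=\Theta(\rho^{-r/2}).$$

*(c) If $q>r$ and (3) is weakened to $f>0$ on $\bar\Theta_H$, the same problem has $N(\rho)=\Theta(\rho^{-r})$.*

*Proof.* See Appendix E.

Part (c) uses the strict form of the hypothesis in [1]. Under it, no estimate-based method beats exhaustive grid search by more than a constant factor.

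### C. Result 3: Hardness for Arbitrary Controllers

A robot can escape these bounds by not committing to one estimate before it sees the state. Two standard devices, halving [8] and lifting to monomials, show this.

**Proposition 1.**

*(a) On a test problem, a robot that may choose any input needs at most $r\log_2(\sqrt r/\rho)$ corrections.*

*(b) Let $F=J-\gamma\sum_t\ln s_t$. Regard $\prod_ts_t$ as one margin that is affine in the $D=\binom{r+q}{q}-1$ nonconstant monomials of $\theta$ of degree at most $q$. Suppose this lifted MPC has a plan for every parameter in the convex hull of the lift of $\Theta_0$. Then planning with lifted parameters needs at most $2.2\,qD\ln(\sqrt r/\rho)$ corrections.*

*Proof.* See Appendix F.

The first method integrates over a nonconvex set, and the second pays a factor of order $r^q$. Some such cost is unavoidable under the following assumptions.

Fix a predicate $P:\{\pm1\}^d\to\{\pm1\}$ and an integer $\zeta\ge2$. Draw a uniform secret $w\in\{\pm1\}^r$ and $r^\zeta$ independent uniform ordered $d$-tuples $S_i$ of distinct coordinates. Say that $P$ has *stretch* $\zeta$ if no randomized polynomial-time algorithm, given the tuples, distinguishes the labels $P(w_{S_i})$ from independent uniform signs with advantage above $1/3$ for all large $r$. Daniely and Vardi [11] make two assumptions about this generator, which is due to Goldreich.

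- **(A1)** For every $\zeta$, some predicate has stretch $\zeta$.
- **(A2)** There is $\alpha>0$ such that, for every $\zeta$ and some $l$, the XOR of $\lceil\alpha\zeta\rceil$ bits with the majority of $l$ further bits has stretch $\zeta$.

**Theorem 3 (No efficient remedy).** *Assume (A1). For every barrier $b$ and integer $\zeta\ge2$, there are constants $q$ and $\rho>0$, and for each large $r$ a stage-wise problem of the form (5) with independent, identically distributed states, such that:*

*(a) a robot with unlimited computation receives $O(r\log r)$ corrections;*

*(b) every randomized polynomial-time robot, however it chooses its inputs, receives more than $r^\zeta/10$ corrections in expectation from some admissible user, for infinitely many $r$.*

*Under (A2), for $b=-\gamma\ln$, one can take $q=\lceil\alpha\zeta\rceil+2$.*

*Proof.* See Appendix G.

Thus, under (A2), efficient robots need $r^{\Omega(q)}$ corrections for the ordinary stage-wise logarithmic barrier, at a tolerance that does not depend on $r$.

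## VI. Discussion and Conclusion

### A. Discussion

*1) Scope of the lower bounds:* The bounds concern worst-case problems, as does the guarantee of [1]. They use designed features and a rich set of states, and a particular task may be much easier. They count corrections, not constraint violations. Only Theorem 3 is conditional.

*2) Short horizons:* For non-logarithmic rules in general, the optimal exponent is located only between $\lceil r/2\rceil/2$ and $r/2$. For $q\le r$ additive terms, the lower exponent is at least $1-1/q$ times the upper one. We do not close these gaps.

### B. Conclusion

The single logarithmic barrier of [1] is forced by the guarantee it supports. Up to increasing rescalings, it is the only smooth barrier-type penalty under which planning with an estimate converges exponentially on every problem. Changing the barrier or adding a second term can make the number of corrections a power of $1/\rho$, with an exponent proportional to the number of features.

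## Appendix: Proof of Lemmas and Theorems

We use Grünbaum's inequality [12]: a half-space whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e$ of its volume.

### A. Proof of Lemma 1

Differentiating $B=\Phi(\Psi(J)-\ln s)$ gives
$$f(\theta)=\frac{\Phi'(\Psi(J)-\ln s)}{s}\,A(\theta),\qquad A(\theta)=\langle\mathbf a,\nabla_us-s\,\Psi'(J)\nabla_uJ\rangle.$$
The first factor is positive. Both $s$ and $\nabla_us$ are affine in $\theta$, so $A$ is affine. ∎

### B. Proof of Lemma 2

In each of three cases we find a $C^2$ function $\tilde\chi$ near $0$ with $\tilde\chi''(0)\ne0$. We then set $\chi(z)=c\,\tilde\chi(\delta z)$. Here $\delta>0$ is small, and $c$ is small with the sign of $\tilde\chi''(0)$. This gives the required bounds on $\chi$ and makes the maps $\sigma$ below positive on $\Theta_0$. Those finitely many maps form $\Sigma$.

By (6), the slope at $u=0$ is $\partial_JF$ times
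$$G(\theta)=\ell_0+\sum\nolimits_t\mu_t(J_0,\sigma(\theta))\,\ell_t(\theta).$$
Any of $\ell_0,\dots,\ell_q$ not specified below is zero.

*Case 1: $F$ is additive and $q\ge2$.* Take $J_0=0$. Here $\mu_t=\mu(s_t)$ with $\mu=-b'$. Since $b$ is unbounded near $0$, it is not affine, so $\mu'(s^0)\ne0$ for some $s^0>0$. Let $\tilde\chi(y)=y\,\mu(s^0+y)$, for which $\tilde\chi''(0)=2\mu'(s^0)\neq0$.

For $I=\{j_1,\dots,j_k\}$ with $k\le q-1$, take
$$\sigma_t=s^0+\delta\theta[j_t],\qquad\ell_t=\pm c\delta\,\theta[j_t]\qquad(1\le t\le k).$$
Take $\sigma_t=s^0$ for $t>k$, and $\ell_q=\ell/\mu(s^0)$. Then $G=p$.

*Case 2: $F$ is not additive and $q\ge2$.* Take $J_0=0$ and $h(s)=\mu_2(0,s)/\mu_1(0,s)>0$. If $h$ were constant, $F(0,\cdot)$ would be constant along the direction $(-h,1,0,\dots,0)$. A ray in this direction reaches the boundary $s_1=0$, contradicting Definition 1.

So $h$ has a nonzero derivative at some point $s^0$ in some direction $v$. Let $\tilde\chi(y)=y\,h(s^0+yv)$. For $I=\{j\}$, take $\sigma=s^0+\delta\theta[j]v$, $\ell_1=\ell$ and $\ell_2=\pm c\delta\,\theta[j]$. Then $G=\mu_1p$.

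*Case 3: $q=1$.* Let $\omega=1/\mu_1=-\partial_JF/\partial_sF>0$. The function $F$ is constant along solutions of $ds/dJ=\omega(J,s)$.

Suppose that $\partial_s^2\omega\equiv0$. Then $\omega=\alpha_1(J)s+\alpha_0(J)$ with continuous $\alpha_0,\alpha_1\ge0$. If $\alpha_0(J_*)>0$ for some $J_*$, the solution of this linear equation with $s(J_*)=0$ is positive just after $J_*$. Then $F$ is constant on a curve tending to the boundary, which is impossible. Hence $\alpha_0\equiv0$ and $\alpha_1>0$.

Put $\Psi(J)=\int_0^J\alpha_1$. The solution curves are the level sets of $\Psi(J)-\ln s$, and each meets the line $J=0$. Therefore $F=\Phi(\Psi(J)-\ln s)$ with $\Phi(z)=F(0,e^{-z})$ and $\Phi'>0$. This makes $F$ logarithmic, contrary to assumption.

So $\partial_s^2\omega(J_0,s^0)\ne0$ at some point. Let $\tilde\chi(y)=\omega(J_0,s^0+y)$. For $I=\{j\}$, take $\sigma=s^0+\delta\theta[j]$, $\ell_1=\ell$ and $\ell_0=\pm c$. Then $G=\mu_1p$.

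In Cases 2 and 3, the choice $I=\emptyset$ is handled by keeping only $\ell_1=\ell$. In all cases the coefficients are uniformly bounded. Multiplying $\ell_0,\dots,\ell_q$ by one fixed small factor therefore gives legal states. The resulting weights $W$ form a finite family of positive continuous functions on $\Theta_0$, so they have a common lower bound $W_0>0$. ∎

### C. Proof of Lemma 3

The functions (7) have a common Lipschitz constant $M$ on $\Theta_0$. Put $\eta=(M+1/W_0)\rho$. If $p(\theta_H)\ge\eta$, then $Wp\ge\rho$ on $\bar\Theta_H$, so the correction of Lemma 2 is admissible.

*The candidates.* Let $h=\lfloor r/(\nu+1)\rfloor$, so $n=r-h$. Since $0\le n-h\nu\le\nu$, we can split $\{1,\dots,n\}$ into sets $I_0,\dots,I_h$ of size at most $\nu$, where $I_0$ may be empty. Define
$$R_k(\theta)=\theta[n+k]-\sum\nolimits_{j\in I_k}\chi(\theta[j]),\qquad k=1,\dots,h.$$
Let $\lambda=2\sqrt{(h+1)\eta/\kappa}$. Let $X$ be the set of points whose first $n$ coordinates lie in $\lambda\mathbb Z\cap[-\frac12,\frac12]$ and which satisfy $R_1=\dots=R_h=0$. Then
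$$|X|\ge(2\lambda)^{-n}=\Omega(\rho^{-n/2}).$$
Also $X\subset[-\frac12,\frac12]^r$, so each point of $X$ is a legal center when $\rho\le\frac12$.

*The next cut.* For each estimate $\hat\theta\in\Theta_0$, we give a function $p$ of the form (7) with $p(\hat\theta)=0$ and with $p\ge\eta$ at all but at most one point of $X$.

If $|R_k(\hat\theta)|\ge\eta$ for some $k$, take
$$p(\theta)=\operatorname{sgn}(R_k(\hat\theta))\,\big(R_k(\hat\theta)-R_k(\theta)\big).$$
On all of $X$ this equals $|R_k(\hat\theta)|\ge\eta$.

Otherwise, take
$$p(\theta)=\sum_{j=1}^n\Big[\chi(\theta[j])-\chi(\hat\theta[j])-\chi'(\hat\theta[j])(\theta[j]-\hat\theta[j])\Big]+\sum_{k=1}^h\big[R_k(\theta)-R_k(\hat\theta)\big].\tag{8}$$
The terms $\chi(\theta[j])$ cancel for $j\notin I_0$, so (8) has the form (7) with $I=I_0$. For both choices of $p$, the affine coefficients are bounded by $2r$, because $|R_k(\hat\theta)|\le\frac32$ and $h\le r/2$. On $X$, the function (8) satisfies
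$$p(\theta)\ge\kappa\sum\nolimits_{j\le n}(\theta[j]-\hat\theta[j])^2-h\eta.$$
At most one point of $X$ has $|\theta[j]-\hat\theta[j]|<\lambda/2$ for all $j\le n$. At every other point, $p\ge\kappa\lambda^2/4-h\eta=\eta$.

*The count.* Fix the method's random choices. Answer each estimate with the state that realizes this $p$, followed by the correction $+1$. The resulting run does not depend on $\theta_H$. Each step is inadmissible for at most one point of $X$, so the first inadmissible steps of different points are distinct.

A user with center $\theta_H\in X$ can follow the run until its first inadmissible step and stay silent from then on. Averaged over $X$, this gives at least $(|X|-1)/2$ corrections. Averaging over the method's randomness, some fixed $\theta_H$ attains this bound in expectation. ∎

After $\lfloor|X|/2\rfloor$ steps, at least half of $X$ is still consistent. The first coordinate then takes at least half of its grid values. For small $\rho$, two consistent centers are therefore at distance at least $1/3$, as claimed in Section V-A.

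### D. Proof of Theorem 1

(a) Let $\theta_i$ be the centroid of $\Theta_{i-1}$. After a correction, set $\Theta_i=\Theta_{i-1}\cap\{A\ge0\}$, with $A$ as in Appendix A. We have $A(\theta_i)=0$ and $A>0$ on $\bar\Theta_H$. So this is a proper half-space through the centroid, and it keeps $\bar\Theta_H$.

The ball $\bar\Theta_H$ contains a cube of side $2\rho/\sqrt r$. After $K$ corrections, Grünbaum's inequality gives $(\rho/\sqrt r)^r\le(1-1/e)^K$. Hence $K\le2.2\,r\ln(\sqrt r/\rho)$.

(b) Apply Lemma 3. Since $\nu\ge1$, we have $n\ge\lceil r/2\rceil$. ∎

### E. Proof of Theorem 2

(a) Take $\rho\le1/L$, so that $\tau\le1/L$. By (3) and (4), $\theta_H$ lies in no $E_i$. Its cell therefore stays live. Put $\beta=(1-1/e)^{-1/r}>1$. We show that $O(\tau^{-r}\beta^{-k})$ cells are live after sweep $k\ge1$.

*A surviving cell has received a large gradient.* Let $Q$ be live after sweep $k$, and choose $\theta^\circ\in Q$ outside all recorded $E_i$. The cell has received $k$ corrections. For each of them, $\|\theta^\circ-\theta_i\|\le\tau$, and so
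$$v_i^\top(\theta^\circ-\theta_i)\ge\rho-L\tau^2=L\tau^2.$$
In particular, $\|v_i\|\ge L\tau$. Let $V$ be the largest of these $k$ norms.

The set $\theta^\circ+(L\tau/V)(Q-\theta^\circ)$ lies in $Q$ and within distance $L\tau^2/V$ of $\theta^\circ$. It therefore lies in $P_Q$. Grünbaum's inequality gives $(L\tau/V)^r\le(1-1/e)^k$. Together with (4),
$$L\tau\beta^k\le V\le L.\tag{9}$$

*A large gradient excludes a large ball.* Put $R=\tau\beta^k/(2L)$. By (9), $R\le V/(2L)$ and $R\le1/(2L)$. Take the correction with $\|v_i\|=V$, and consider the closed ball of radius $R$ centered at $\theta_i-Rv_i/V$. It contains $\theta_i$. Each of its points $\theta_i+\Delta$ satisfies $\|\Delta\|\le2R\le1/L$ and
$$\|\Delta\|^2\le-\frac{2R}{V}\,v_i^\top\Delta\le-\frac1L\,v_i^\top\Delta.$$
So the ball lies in $E_i$.

*Surviving cells lie in a thin shell.* Let $Z$ be the set of these ball centers over all live cells. Each live cell contains a point at distance at most $R$ from $Z$, namely $\theta_i$. It also contains a point at distance more than $R$ from $Z$, namely $\theta^\circ$. All live cells therefore lie in
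$$\{\theta:\ R-\tau<\operatorname{dist}(\theta,Z)\le R+\tau\}.$$

Suppose that $R>\tau$, and let $U(t)$ be the volume of $\{\operatorname{dist}(\cdot,Z)\le t\}$. Each Voronoi region of $Z$ is convex and contains its center. Contracting each region toward its center, as in Kneser's argument [13], gives
$$U(R-\tau)\ge\Big(\frac{R-\tau}{R+\tau}\Big)^rU(R+\tau).$$
The centers are within $1/2$ of $\Theta_0$ and $R+\tau\le1$, so $U(R+\tau)\le5^r$. The shell thus has volume at most
$$5^r\cdot\frac{2r\tau}{R}=4rL\,5^r\beta^{-k}.$$
If $R\le\tau$, this quantity exceeds the volume of $\Theta_0$. In both cases it bounds the total volume of the live cells.

Each cell has volume at least $(\tau/(2\sqrt r))^r$, which proves the claim. The first sweep has $O(\tau^{-r})$ corrections, and sweep $k+1$ has $O(\tau^{-r}\beta^{-k})$. The total is $O(\tau^{-r})=O(\rho^{-r/2})$.

(b) Apply Lemma 3 with $\nu=q-1$ and the stage-wise realization of Section IV-B. For $q>r$ we have $n=r$, and (a) gives the matching upper bound.

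(c) Here $h=0$, so (8) is positive at every $\theta\ne\hat\theta$ in $\Theta_0$. The correction is therefore allowed whenever $\hat\theta\notin\bar\Theta_H$. Repeating the count of Appendix C with $\lambda=3\rho$ gives $\Omega(\rho^{-r})$.

For the upper bound, try the points of a $\rho$-net of size $O(\rho^{-r})$ in turn, moving on after each correction. One of them lies in $\bar\Theta_H$ and is never corrected. ∎

### F. Proof of Proposition 1

(a) Keep the set of all $\theta\in\Theta_0$ at which every past slope is positive. At a new state, let $u_\theta$ be the planned input for $\theta$. Apply a median $u$ of $u_\theta$ under the uniform measure on the kept set. A correction retains only $\{u_\theta>u\}$ or only $\{u_\theta<u\}$, so it removes at least half of the volume. The set always contains $\bar\Theta_H$, whose relative volume is at least $(\rho/\sqrt r)^r$.

(b) Let $m(\theta)\in\mathbb R^D$ list the monomials. The penalty $J-\gamma\ln\prod_ts_t$ is a logarithmic rule in the parameter $m(\theta)$. Run the method of Appendix D on the convex body $\mathcal K=\operatorname{conv}m(\Theta_0)$.

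Put $\lambda=\rho/\sqrt r$. Every cut keeps $\operatorname{conv}m(\theta_H+\lambda\Theta_0)$. This set is the image of $\mathcal K$ under an affine map that is triangular when monomials are ordered by degree. Its diagonal entries are $\lambda^{\deg}\ge\lambda^q$. The relative volume of the kept set is thus at least $\lambda^{qD}$, and Grünbaum's inequality gives the bound. ∎

### G. Proof of Theorem 3

Let $P$ have stretch $\zeta$ and depend on $d$ bits.

*Encoding the predicate.* We find affine functions $\sigma_1,\dots,\sigma_q$, positive on $[-1,1]^d$, and numbers $c_t$ such that
$$P(z)\sum\nolimits_tc_t\,|b'(\sigma_t(z))|>0\qquad\text{for all }z\in\{\pm1\}^d.\tag{10}$$

For a general barrier, index $q=2^d$ terms by $v\in\{\pm1\}^d$. Set $c_v=P(v)$ and $\sigma_v(z)=\delta+\sum_j(1-v_jz_j)$. Since $b(0^+)=\infty$, the function $|b'|$ is unbounded on $(0,1)$. Choose $\delta\in(0,1)$ with
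$$|b'(\delta)|>2^d\max_{[2,2d+1]}|b'|.$$
At a vertex $z$, the term $v=z$ then dominates the rest, which gives (10).

For $b=-\gamma\ln$ and the predicate of (A2), put $k=\lceil\alpha\zeta\rceil$ and
$$y(z)=\sum_{j\le k}z_j+\frac{\sum_{j>k}z_j-1/2}{l+1},\qquad\Pi(y)=\prod_{j=0}^k(y-k+2j).$$
At a vertex, the fraction lies in $(-1,1)\setminus\{0\}$, and its sign is the majority bit. If exactly $j_0$ of the first $k$ bits equal $-1$, the sign of $\Pi(y(z))$ is $(-1)^{j_0}$ times that bit. So, up to one global sign, $\operatorname{sgn}\Pi(y(z))=P(z)$.

Let $\sigma_t=y+k+t$ for $t=1,\dots,k+2$. These are positive on the cube because $|y|<k+1$. Partial fractions give $\Pi(y)/\prod_t\sigma_t=\sum_tc_t/\sigma_t$. After a possible change of sign, this is (10) with $q=k+2$.

All these conditions are open, so the constants may be taken rational.

*The problem.* A state is a uniformly random tuple $S$, with
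$$J=u^2,\qquad s_t=\sigma_t(\theta_S)+\eta c_tu.$$
By continuity, we can choose small $\eta,\kappa>0$, independent of $r$, with two properties. First, for $\theta\in\Theta_0$ the margins are positive and $\partial_uB$ has exactly one zero, as in Section IV-B. Second, for every $w\in\{\pm1\}^r$,
$$P(w_S)\sum\nolimits_tc_t|b'(s_t)|\ge\kappa$$
whenever $|u|\le1$, $\theta\in\Theta_0$ and $\|\theta_S-w_S\|_\infty\le\eta$.

Set $\rho=\min(\eta/2,\eta\kappa)$. Part (a) now follows from the proof of Proposition 1(a).

*The user.* For $w\in\{\pm1\}^r$, let $\theta_H=(1-\rho)w$. The ball $\bar\Theta_H$ lies in $\Theta_0$ and within $\eta$ of $w$ in each coordinate. The user gives the correction $a=P(w_S)$ if $au\le0$, and is otherwise silent. On $\bar\Theta_H$ its slope is
$$-2au+\eta\,a\sum\nolimits_tc_t|b'(s_t)|\ge\eta\kappa\ge\rho,$$
so it is admissible.

*The reduction.* Suppose that, for all large $r$ and all $w$, a polynomial-time robot receives at most $r^\zeta/10$ corrections in expectation. Given $r^\zeta$ tuples $S_i$ with labels $a_i$, run the robot on these states. Return the correction $a_i$ exactly when its input satisfies $a_iu_i\le0$. If the robot exceeds its time bound or returns an invalid input, use $u_i=0$. Accept if fewer than $0.4\,r^\zeta$ corrections occur.

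If $a_i=P(w_{S_i})$, this simulates the user above. By Markov's inequality, we accept with probability at least $3/4$.

If the labels are independent uniform signs, each step yields a correction with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, we accept with probability $o(1)$.

The advantage exceeds $1/3$ for all large $r$, contradicting the stretch of $P$. ∎
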